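\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Var}{\textup{Var}}
\newcommand{\Tr}{\textup{Tr}}
\newcommand{\diag}{\textup{diag}}
\newcommand{\sign}{\textup{sign}}
\newcommand{\ortho}{\textup{Orth}}
\newcommand{\hM}{\hat{M}}
\newcommand{\hW}{\hat{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Sharp Convergence Radii for Ideal Muon\\ under the Robbins--Monro Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and Xiao showed that Muon converges to a neighborhood of a solution if its orthogonalized update satisfies an aiming condition. Their bound on the radius divides the estimator's bias and variance by singular values that vanish at a root.
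We determine the best bound that is free of these singular values, for ideal Muon with diminishing step sizes and no weight decay.
We assume only the classical aiming and growth conditions, with constants $\mu$ and $L$, and an asymptotic root-mean-square estimation error of at most~$\nu$.
For $m\times n$ matrices with $2\le m\le n$, the worst-case Frobenius radius has order $\sqrt{\log m}\,\nu/\mu$ if $L=\mu$.
For fixed $L/\mu\in(1,\sqrt2)$ it has order $m^{\gamma}\nu/\mu$, with an explicit exponent $\gamma$ that increases from $0$ to $1/6$.
For $L/\mu\ge\sqrt2$ it is infinite.
Below $\sqrt2$, the lower bounds hold for every momentum parameter, on maps that also satisfy Jiang and Xiao's aiming condition on bounded sets. They use unbiased, independent noise whose distribution varies with time.
Above $\sqrt2$ and in large enough dimension, the method can diverge on a Lipschitz map that is evaluated exactly.
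\end{abstract}

\section{Introduction}

Let $M$ map $\R^{m\times n}$ to itself, where $m\le n$. We seek a root $X_*$ of $M$ from noisy evaluations $G_t=M(X_t)+\xi_t$. Classical stochastic approximation \cite{RM,Sakrison} treats this problem under the following assumption.

\begin{assumption}[Robbins--Monro conditions]\label{as:rm}
There are $X_*$ and $0<\mu\le L$ such that for all $X$,
\[
\langle M(X),X-X_*\rangle\ge\mu\|X-X_*\|_F^2,
\qquad
\|M(X)\|_F\le L\|X-X_*\|_F .
\]
\end{assumption}

We write $\kappa=L/\mu$. Throughout, the step sizes are deterministic and satisfy
\begin{equation}\label{eq:steps}
\alpha_t>0,\qquad \sum_t\alpha_t=\infty,\qquad \sum_t\alpha_t^2<\infty .
\end{equation}
For unbiased noise of bounded variance, the iteration $X_{t+1}=X_t-\alpha_tG_t$ then converges to $X_*$ almost surely, whatever the value of~$\kappa$.

We study the ideal form of Muon \cite{Muon},
\begin{equation}\label{eq:muon}
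X_{t+1}=X_t-\alpha_t\,\ortho(\hM_t).
\end{equation}
Here $\ortho(Y)=UV^T$ for a compact singular value decomposition $Y=U\Sigma V^T$, and $\ortho(0)=0$. The matrix $\hM_t$ is any estimator of $M(X_t)$. The usual choice is the exponential moving average (EMA)
\begin{equation}\label{eq:ema}
\hM_t=\beta\hM_{t-1}+(1-\beta)G_t,\qquad \beta\in[0,1).
\end{equation}

\subsection{The radius of the limiting neighborhood}

Jiang and Xiao \cite{JX} analyze Muon as a second-moment stochastic approximation method. They allow a weight decay term $-\alpha_t\lambda X_t$ in~\eqref{eq:muon}, and they replace Assumption~\ref{as:rm} by the aiming condition
\begin{equation}\label{eq:aim}
\langle\ortho(M(X))+\lambda X,\,X-X_*\rangle\ge\mu'\|X-X_*\|_F^2 .
\end{equation}
Under a full-rank assumption, their Theorems~3.4 and~4.1 give $\limsup_t\|X_t-X_*\|_F\le\bar\epsilon/\mu'$, where $\bar\epsilon$ is an asymptotic upper bound on
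\[
\frac{3}{\hat\sigma_t}\sqrt{\Var_t[\hM_t]}+\frac{4}{\hat\sigma_t+\sigma_t}\bigl\|\E_t[\hM_t]-M(X_t)\bigr\|_F .
\]
Here $\E_t$ and $\Var_t$ condition on the history up to $X_t$, and $\sigma_t$ and $\hat\sigma_t$ are the smallest singular values of $M(X_t)$ and $\E_t[\hM_t]$.

This leaves two questions. First, $\sigma_t$ vanishes at a root, so the bound deteriorates just where it is needed. Can the singular values be removed? Second, Assumption~\ref{as:rm} does not imply~\eqref{eq:aim} once $\kappa^2>m/(m-1)$. To see this, take $X_*=0$ and let $X$ be a small multiple of $\diag(1,-a,\dots,-a)$ with $a$ slightly above $1/(m-1)$. Then let $M(X)$ be proportional to $\diag(1,\varepsilon,\dots,\varepsilon)$ with $\varepsilon>0$ small. How much of the classical guarantee does Muon keep?

\subsection{Main results}

Let $\nu$ bound the asymptotic root-mean-square error of $\hM_t$, in the sense of Assumption~\ref{as:err} below. For $m\ge2$ and $\nu>0$, we show that the worst case of $\limsup_t\|X_t-X_*\|_F$ for~\eqref{eq:muon} under Assumption~\ref{as:rm} is as follows. The implied constants depend only on $\kappa$.
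\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Ratio $\kappa=L/\mu$ & Worst-case radius & Reference\\
\hline
$\kappa=1$ & $\Theta(\sqrt{\log m})\,\nu/\mu$ & Theorems~\ref{th:upper} and~\ref{th:lower}\\
$1<\kappa<\sqrt2$ & $\Theta(m^{1/2-1/p})\,\nu/\mu$ & Theorems~\ref{th:upper} and~\ref{th:lower}\\
$\kappa\ge\sqrt2$ & $\infty$ & Example~\ref{ex:boundary}\\
\hline
\end{tabular}
\end{center}
The number $p=p(\kappa)\in(2,3)$ is the solution of $\Phi(p)=\kappa^{-2}$, where
\begin{equation}\label{eq:phi}
\Phi(p):=\max_{0\le h\le1}\;
\frac{\int_0^h u^{p-3}\Delta_h(u)^2\,du}{\int_0^{\infty}u^{p-3}\Delta_h(u)^2\,du},
\qquad
\Delta_h(u):=(1-|u-h|)_+ .
\end{equation}
The exponent $1/2-1/p$ increases continuously from $0$ to $1/6$. For instance, it equals $1/10$ at $\kappa\approx1.26$.

Thus for $\kappa<\sqrt2$ one can drop the singular values, the full-rank assumption and the aiming condition~\eqref{eq:aim} together. The price is a factor that grows with the dimension, and this factor is needed even for $M(X)=X$. For $\kappa>\sqrt2$ and large $m$, no bound in terms of $\mu$, $L$, $m$ and $\nu$ exists, even if the noise is unbiased and~\eqref{eq:aim} holds on bounded sets.

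\subsection{Outline}

Section~\ref{sec:upper} proves the upper bounds with a cubic Lyapunov function. Section~\ref{sec:lower} constructs matching examples with unbiased noise. Section~\ref{sec:div} shows divergence at and above $\sqrt2$. Section~\ref{sec:concl} discusses earlier work and the limits of the results. Two technical proofs are in the appendices.

\section{Upper bounds on the radius}\label{sec:upper}

Let $\tau_t=\sum_{j<t}\alpha_j$ and $e_t=\|\hM_t-M(X_t)\|_F$, and put $e(\tau)=e_t$ for $\tau\in[\tau_t,\tau_{t+1})$.

\begin{assumption}[Error level]\label{as:err}
Almost surely, for every $T>0$,
\[
\limsup_{\tau\to\infty}\frac1T\int_\tau^{\tau+T}e(u)^2\,du\le\nu^2 .
\]
\end{assumption}

The next lemma, proved in Appendix~\ref{app:err}, relates $\nu$ to bias and variance.

\begin{lemma}\label{lem:err}
Assumption~\ref{as:err} holds in each of the following cases.
\begin{enumerate}[label=(\alph*)]
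\item $\sup_t\E[e_t^4]<\infty$ and $\limsup_t\bigl(\|\E_t[\hM_t]-M(X_t)\|_F^2+\Var_t[\hM_t]\bigr)\le\nu^2$ almost surely.
\item $M$ is Lipschitz, $\hM_t$ is the EMA~\eqref{eq:ema}, $\E_t[\xi_t]=0$, $\E_t\|\xi_t\|_F^2\le\sigma^2$, $\sup_t\E\|\xi_t\|_F^4<\infty$, and
\begin{equation}\label{eq:nu}
\nu=\sigma\sqrt{(1-\beta)/(1+\beta)} .
\end{equation}
\end{enumerate}
\end{lemma}

We write $s_1(X)\ge\dots\ge s_m(X)$ for the singular values and $H_k=1+\frac12+\dots+\frac1k$. The letter $C$ denotes positive constants that depend only on~$\kappa$.

\begin{theorem}[Upper bounds]\label{th:upper}
Suppose Assumptions~\ref{as:rm} and~\ref{as:err} hold with $\kappa<\sqrt2$. From any $X_0$, the iterates of~\eqref{eq:muon} satisfy the following almost surely.
\begin{enumerate}[label=(\alph*)]
\item The error in the Schatten $3$-norm obeys the dimension-free bound
\[
\limsup_{t\to\infty}\Bigl(\sum_k s_k(X_t-X_*)^3\Bigr)^{1/3}\le\frac{2\sqrt2}{2-\kappa^2}\,\frac\nu\mu .
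\]
In particular, $X_t\to X_*$ if $\nu=0$.
\item If $\kappa=1$, then $\limsup_t\|X_t-X_*\|_F\le\sqrt{2H_m}\,\nu/\mu$.
\item If $\kappa>1$ and $p=p(\kappa)$, then $\limsup_t s_k(X_t-X_*)\le Ck^{-1/p}\nu/\mu$ for every $k$. Hence
\[
\limsup_{t\to\infty}\|X_t-X_*\|_F\le C\,m^{1/2-1/p}\,\nu/\mu .
\]
\end{enumerate}
\end{theorem}

From now on we translate so that $X_*=0$, and we set
\[
\delta=\sqrt{1-\kappa^{-2}},\qquad c=1-2\delta^2=2\kappa^{-2}-1 .
\]
Thus $c>0$ exactly when $\kappa<\sqrt2$. Expanding the square in Assumption~\ref{as:rm} gives the familiar contraction (see, e.g., \cite{Guille})
\begin{equation}\label{eq:contract}
\|X-(\mu/L^2)M(X)\|_F\le\delta\|X\|_F .
\end{equation}

\subsection{A cubic Lyapunov function}

Condition~\eqref{eq:aim} tests the update against $X$. We test it against $(XX^T)^{1/2}X$, which is the gradient of the continuously differentiable function
\[
V(X)=\tfrac13\Tr\bigl((XX^T)^{3/2}\bigr)=\tfrac13\sum_k s_k(X)^3 .
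\]
This gives less weight to small singular values, where $\ortho(\cdot)$ is unstable. The following lemma is a weighted form of the classical perturbation bounds for the polar factor \cite{ChenSun,Li}. We give a direct proof because we need the constant~$2$ without any condition on the ranks.

\begin{lemma}\label{lem:key}
For all $X,Y\in\R^{m\times n}$,
\[
\bigl\langle\ortho(Y),\,(XX^T)^{1/2}X\bigr\rangle\ge\|X\|_F^2-2\|X-Y\|_F^2 .
\]
\end{lemma}

\begin{proof}
After padding with zeros and changing orthonormal bases, we may assume that the matrices are square and $X\succeq0$. Let $S=(Y^TY)^{1/2}$. The matrix $\ortho(Y)$ is the average of two orthogonal matrices $U$ with $Y=US$, obtained by completing it on $\ker Y$ with opposite signs. So it suffices to prove the inequality with such a $U$ in place of $\ortho(Y)$.

Put $P_\pm=(I\pm U)/2$. Then $(U^TX+XU)/2=P_+^TXP_+-P_-^TXP_-$. Since $S\succeq0$, it follows that $\langle X,Y\rangle\le\langle P_+^TXP_+,S\rangle$. Using $\|P_+\|_2\le1$, we get
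\[
2\langle X,Y\rangle-\|S\|_F^2\le\|P_+^TXP_+\|_F^2\le\|XP_+\|_F^2=\tfrac12\bigl(\|X\|_F^2+\langle U,X^2\rangle\bigr).
\]
The left side equals $\|X\|_F^2-\|X-Y\|_F^2$, and the claim follows.
\end{proof}

Let $X(\tau)$ be the piecewise linear path with $X(\tau_t)=X_t$, and let $r(\tau)=\|X(\tau)\|_F$. For $\tau\in(\tau_t,\tau_{t+1})$, apply Lemma~\ref{lem:key} to $X(\tau)$ and $Y=(\mu/L^2)\hM_t$. By~\eqref{eq:contract} and $\|X(\tau)-X_t\|_F\le\sqrt m\,\alpha_t$,
\begin{equation}\label{eq:drift}
\dot V\le-r^2+2(\delta r+\tilde e)^2,
\qquad
\tilde e:=(\mu/L^2)e_t+2\sqrt m\,\alpha_t .
\end{equation}

\subsection{Limit paths}

A \emph{limit path} is a locally uniform limit on $\R$ of shifts $X(\tau'_j+\cdot)$ with $\tau'_j\to\infty$, as in the differential inclusion method \cite{BHS}. If the iterates are bounded, the Arzel\`a--Ascoli theorem provides a convergent subsequence of every such sequence of shifts. A bound on a continuous function along all limit paths therefore bounds its limit superior along the iterates.

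We will repeatedly use the following observation.
\begin{quote}
$(\ast)$\quad Let $F:\R\to\R$ be bounded and Lipschitz. If $\dot F\le-\varepsilon<0$ almost everywhere on $\{F>a\}$, then $F\le a$ everywhere.
\end{quote}
Indeed, otherwise $F$ would grow without bound backward in time.

\begin{proof}[Proof of Theorem~\ref{th:upper}(a) and (b)]
Fix a sample path on which Assumption~\ref{as:err} holds, and fix $\nu_0>\mu\nu/L^2$. Divide $X$, $\tau$ and $\tilde e$ by $\nu_0$. This preserves~\eqref{eq:drift}. Now $\tilde e^2$ has average at most~$1$ on all sufficiently late windows of any fixed length. We prove the bounds in these units, and then let $\nu_0\downarrow\mu\nu/L^2$.

By~\eqref{eq:drift} and Young's inequality, $\dot V\le-\frac c2(3V)^{2/3}+C\tilde e^2$. Choose $V_0$ with $\frac c2(3V_0)^{2/3}=C+1$. On a late unit window, $V$ either stays above $V_0$ or does not, so
\[
V(\tau+1)\le\max\{V(\tau)-1,\;V_0+C\}.
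\]
Hence the iterates are bounded.

Fix a limit path, and let $r$, $V$ and $s_i$ now refer to it. Integrate~\eqref{eq:drift} over a window, apply Minkowski's inequality, pass to the limit, and shrink the window. Together with Weyl's inequality and $\|\ortho(\cdot)\|_2\le1$, this gives, almost everywhere,
\begin{equation}\label{eq:limit}
|\dot s_i|\le1,\qquad
\dot V=\sum_is_i^2\dot s_i\le-r^2+2(\delta r+1)^2=-cr^2+4\delta r+2 .
\end{equation}
The right side is a concave quadratic whose larger root is $\rho:=\sqrt2/(1-\sqrt2\,\delta)$. Since $r\ge(3V)^{1/3}$, observation $(\ast)$ gives
\begin{equation}\label{eq:s3}
\sum_is_i^3\le\rho^3 .
\end{equation}
Part~(a) follows from $\rho\kappa^{-2}=\sqrt2(1+\sqrt2\,\delta)/(2-\kappa^2)\le2\sqrt2/(2-\kappa^2)$.

If $\kappa=1$, then~\eqref{eq:limit} reads $\sum_is_i^2(1+\dot s_i)\le2$, and every term is nonnegative. Let $F_k=\sum_{i\le k}s_i^2$, and assume inductively that $F_{k-1}\le2H_{k-1}$, where $F_0=H_0=0$. Wherever $F_k>2H_k+\varepsilon$ we have $s_k^2>2/k+\varepsilon$, and so
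\[
\dot F_k=2\sum_{i\le k}s_i(1+\dot s_i)-2\sum_{i\le k}s_i\le\frac4{s_k}-2ks_k\le-\frac{2k\varepsilon}{\rho}.
\]
By $(\ast)$, $F_k\le2H_k$. The case $k=m$ is part~(b).
\end{proof}

\subsection{The sharp exponent}

Part~(a) and H\"older's inequality already give the exponent $1/6$. To reach the sharp exponent we must also use the speed limit $|\dot s_i|\le1$. The next lemma, proved in Appendix~\ref{app:tent}, does this. It rests on the fact that the tents $\Delta_h$ are extremal among all $1$-Lipschitz paths.

\begin{lemma}\label{lem:tent}
The function $\Phi$ in~\eqref{eq:phi} is continuous and strictly decreasing on $(2,3]$, with $\Phi(2+)=1$ and $\Phi(3)=\frac12$. Let $p\in(2,3)$ and $c_p=2\Phi(p)-1$. If $T\ge1$ and $y:[0,T]\to[0,\infty)$ is $1$-Lipschitz, then
\[
\int_0^Tu^{p-3}\,y(u)^2\bigl(y'(u)-c_p\bigr)\,du\le y(T)^3 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:upper}(c)]
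The definition of $p(\kappa)$ says that $c_p=c$. Run the limit path backward: put $y_i(u)=s_i(-u)$ and $\bar r(u)=r(-u)$. By~\eqref{eq:limit},
\begin{equation}\label{eq:back}
\sum_iy_i^2(y_i'-c)\ge-4\delta\bar r-2 .
\end{equation}

We first control the right side. Fix $q$ with $p<q<\min\{3,2p-2\}$, so that $c_q<c$. Apply Lemma~\ref{lem:tent} with exponent $q$ and $T=1$ to each $y_i$, and sum. By~\eqref{eq:s3} and~\eqref{eq:back},
\[
\int_0^1u^{q-3}\bigl((c-c_q)\bar r^2-4\delta\bar r-2\bigr)\,du\le\rho^3 .
\]
Young's inequality gives $\int_0^1u^{q-3}\bar r^2\,du\le C$. Since $2p-q-3>-1$, the Cauchy--Schwarz inequality then gives $\int_0^1u^{p-3}\bar r\,du\le C$.

Next, for $w\in(0,1]$, define the $1$-Lipschitz functions
\[
\tilde y_i(u)=
\begin{cases}
(s_i(0)-w+u)_+, & 0\le u\le w,\\
y_i(u-w), & w\le u\le1+w .
\end{cases}
\]
On $[0,w]$ we have $\tilde y_i^2(\tilde y_i'-c)\ge(1-c)(s_i(0)-w)_+^2$. Apply Lemma~\ref{lem:tent} with exponent $p$ and $T=1+w$, sum over $i$, and use~\eqref{eq:back} on $[w,1+w]$. This yields
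\[
(1-c)\,w^{p-2}\sum_i(s_i(0)-w)_+^2\le\rho^3+\int_0^1(u+w)^{p-3}(4\delta\bar r+2)\,du\le C .
\]
If $s_k(0)>0$, take $w=s_k(0)/(2\rho)$, which is at most $\min\{1,s_k(0)/2\}$. We obtain $k\,s_k(0)^p\le C$. Summing $k^{-2/p}$ over $k\le m$ gives the Frobenius bound.
\end{proof}

\begin{remark}[ASGO and Adam]\label{rem:asgo}
Theorem~\ref{th:upper} extends to the ASGO update $\hW_t^{-1/2}\hM_t$ \cite{ASGO} whenever $\hW_t\succ0$ and $\hW_t=\hM_t\hM_t^T+R_tR_t^T$ for some $R_t$. This update is the first block of $\ortho([\hM_t,R_t])$. Applying Lemma~\ref{lem:key} to $[X,0]$ gives~\eqref{eq:drift} with $e_t^2=\|\hM_t-M(X_t)\|_F^2+\|R_t\|_F^2$, and Assumption~\ref{as:err} must then be imposed on this $e_t$. For the exact moments, $e_t^2$ is the variance of~$G_t$. The elementwise analogue, which is Adam's update, is the case of diagonal matrices of size~$mn$.
\end{remark}

\section{Matching lower bounds}\label{sec:lower}

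Fix $\mu\le L$, $m\le n$, $\beta\in[0,1)$, $\sigma>0$, and any step sizes satisfying~\eqref{eq:steps}. We run \eqref{eq:muon} with the EMA~\eqref{eq:ema} from $X_0=\hM_{-1}=0$. Call an instance \emph{regular} if it has the following two properties.
\begin{itemize}
\item The map $M$ is Lipschitz and satisfies Assumption~\ref{as:rm} with $X_*=0$. Moreover, for some $\varepsilon>0$,
\begin{equation}\label{eq:regular}
\langle\ortho(M(X)),X\rangle\ge\varepsilon\|X\|_F\quad\text{for all }X .
\end{equation}
\item The $\xi_t$ are independent, uniformly bounded and centered, with $\E\|\xi_t\|_F^2\le\sigma^2$.
\end{itemize}
A regular instance satisfies Assumption~\ref{as:err} with $\nu$ as in~\eqref{eq:nu}. By~\eqref{eq:regular}, it satisfies the aiming condition~\eqref{eq:aim} on every bounded set for $\lambda=0$, and globally for every $\lambda>0$.

\begin{theorem}[Lower bounds]\label{th:lower}
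In each of the following cases there is a regular instance such that $\limsup_t\|X_t\|_F\ge R\,\nu/\mu$ almost surely.
\begin{enumerate}[label=(\alph*)]
\item $\kappa=1$ and $R=\sqrt{H_m}/C$.
\item $1<\kappa<\sqrt2$ and $R=m^{1/2-1/p(\kappa)}/C$.
\item $\kappa>\sqrt2$, $m\ge m_0(\kappa)$, and $R$ is any positive number.
\end{enumerate}
\end{theorem}

Replacing $M$, $\xi_t$ and $\alpha_t$ by $aL\,M(\cdot/a)$, $aL\,\xi_t$ and $a\alpha_t$ multiplies the iterates by $a$. Since the step sizes are arbitrary, it suffices to construct instances with $L=1$, $(1-\beta)\sigma^2\le C$ and radius at least~$R$. All our iterates are diagonal. We write $x_j$ and $M_j(x)$ for the diagonal entries of $X$ and $M(X)$.

\subsection{Steering with unbiased noise}

Skewed noise can reverse a sign update, as in the examples of \cite{Reddi,Karimireddy}. The following version of this effect is uniform in the momentum parameter. Let $\Gamma(\eta)=2(1+\log(8/\eta))/\eta$.

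\begin{lemma}\label{lem:steer}
Let $M$ be Lipschitz and preserve diagonal matrices. Suppose $M_j(x)/x_j\ge\frac12$ whenever $|x_j|$ exceeds some constant. Let $\eta_j\in(0,\frac1{16}]$, and let $b_j\ge0$ be step functions on $\R$ with a common period. Then there is independent, bounded, centered noise with
\[
(1-\beta)\,\E\|\xi_t\|_F^2\le\sup_\tau\sum_j\Gamma(\eta_j)\,b_j(\tau)^2
\]
for which the following holds almost surely. The iterates are bounded, and every limit path $x(\cdot)$ taken along multiples of the period satisfies, almost everywhere, $|\dot x_j|\le1$ and
\begin{equation}\label{eq:steer}
\dot x_j\ge1-2\eta_j\ \text{ if }M_j(x)<b_j/2,
\qquad
\dot x_j=-1\ \text{ if }M_j(x)>b_j .
\end{equation}
\end{lemma}

\begin{proof}
We treat one coordinate and omit its index. Let $J=\lceil\log(8/\eta)/(1-\beta)\rceil$ and $q=\eta/(2J)$. Take independent Bernoulli variables $I_t$ with mean $q$, and let the noise be $b(\tau_t)(I_t/q-1)$. The variance bound holds because $(1-\beta)/q\le\Gamma(\eta)$.

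By~\eqref{eq:lag} in Appendix~\ref{app:err}, $\hM_t-M(X_t)$ equals the EMA of the noise plus $o(1)$, so it is bounded. Every sufficiently large coordinate therefore moves toward zero, and the iterates are bounded. At times $\tau_t$ that stay a fixed distance away from the jumps of $b$, this coordinate of $\hM_t-M(X_t)$ equals
\[
-b(\tau_t)(1-S_t)+o(1),\qquad S_t:=\frac{1-\beta}{q}\sum_{k=0}^t\beta^kI_{t-k}\ge0 .
\]
This proves the second claim in~\eqref{eq:steer}.

For the first claim, choose $J'\ge J$ with $\beta^{J'}/q\le\frac14$. Call $t$ \emph{bad} if the terms with $k<J'$ contribute more than $\frac14$ to $S_t$. At all other steps $S_t\le\frac12$. A union bound for $k<J$ and Markov's inequality for $k\ge J$ give
\[
\Pr(t\text{ is bad})\le Jq+4\beta^J\le\eta .
\]
These events are independent within each residue class modulo $J'$. Hence the series $\sum_t\alpha_t(\mathbf 1\{t\text{ bad}\}-\Pr(t\text{ bad}))$ converges almost surely. Asymptotically, bad steps thus occupy at most a fraction $\eta$ of any window of fixed length. Near a time at which $M_j(x)<b_j/2$, every late step that is not bad raises $x_j$ at unit speed. The first claim follows.
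\end{proof}

The logarithm in part~(a) comes from using the same variance repeatedly. The noise raises a few coordinates far, then more coordinates less far, and so on. The later stages are so short that the earlier gains have no time to decay.

\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
Take $M(X)=X$, $\eta_i=\frac1{16}$ and $\ell_i=i^{-1/2}$. Let $b_i$ have period $4$, equal $4\ell_i$ on $[-\frac32\ell_i,-\frac12\ell_i]$, and vanish on the rest of the period. At any time, the indices with $b_i\ne0$ lie in an interval of the form $[z,9z]$. So $\sum_ib_i^2\le16(1+\log9)$, and $(1-\beta)\sigma^2\le C$.

Consider a limit path from Lemma~\ref{lem:steer}. While $b_i\neq0$, $|x_i|$ grows by at most $1$. For the remaining time, which is at least $3$, it decreases at speed at least $\frac78$ until it reaches zero. The path is bounded on all of $\R$, so $x_i=0$ whenever $b_i$ is switched on. Then $x_i\le\ell_i<b_i/2$ throughout the window, and $x_i$ rises to at least $\frac78\ell_i$. It loses at most $\frac12\ell_i$ before time $0$. Hence $\|x(0)\|^2\ge\frac9{64}H_m$.
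\end{proof}

\subsection{Realizing a prescribed motion}

When $\kappa>1$, the map $M$ can almost erase a set of coordinates that carries a fraction $\delta^2$ of $\|X\|_F^2$. Very little noise is then needed to raise these coordinates. We build such maps as follows.

\begin{lemma}\label{lem:build}
Let $0<\delta<1$ and let $E:\R^{m\times n}\to\R^{m\times n}$ be Lipschitz. Set $M(0)=0$, and for $X\ne0$ define
\[
\theta=\min\Bigl\{1,\frac{\delta\|X\|_F}{\|E(X)\|_F}\Bigr\},\qquad
Y=X-\theta E(X),\qquad
\Lambda=\frac{\|X\|_F}{\|Y\|_F},\qquad
M(X)=\Lambda Y,
\]
with $\theta=1$ if $E(X)=0$. Then $\frac12\le\Lambda\le\Lambda_0:=1/(1-\delta)$. The map $M$ is Lipschitz and satisfies Assumption~\ref{as:rm} with $L=1$ and $\mu=\sqrt{1-\delta^2}$.
\end{lemma}

\begin{proof}
We have $\|Y-X\|_F\le\delta\|X\|_F$. This bounds $\Lambda$ and shows that the angle between $X$ and $Y$ has cosine at least $\sqrt{1-\delta^2}$. Also $\|M(X)\|_F=\|X\|_F$. The matrix $\theta E(X)$ is the projection of $E(X)$ onto the ball of radius $\delta\|X\|_F$, so $Y$ is Lipschitz in $X$. Since $\|X\|_F\le\Lambda_0\|Y\|_F$, so is $M$.
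\end{proof}

A \emph{plan} consists of a horizon $T\ge1$ and sets $U_1,\dots,U_N\subset(0,T)$, each a finite union of open intervals. Its motion $y:[0,T]\to[0,\infty)^N$ starts at zero. The coordinate $y_i$ rises at unit speed on $U_i$. Elsewhere it falls at unit speed, stopping at zero. The plan has \emph{excess at most} $K\ge0$ if
\begin{equation}\label{eq:excess}
\sum_{i:\,\tau\in U_i}y_i(\tau)^2-\delta^2\|y(\tau)\|^2\le K\qquad\text{for all }\tau\in[0,T].
\end{equation}
The next lemma shows that the variance needed to follow a plan depends only on its excess.

\begin{lemma}\label{lem:realize}
Let $\kappa>1$ and $m\ge2N+1$. For every plan with excess at most $K$, there is a regular instance with $L=1$, $\mu=1/\kappa$ and $(1-\beta)\sigma^2\le C(K+1)$ such that, almost surely,
\[
\limsup_{t\to\infty}\|X_t\|_F\ge\tfrac13\bigl(1+\max_\tau\|y(\tau)\|\bigr).
\]
\end{lemma}

\begin{proof}
Name $2N+1$ of the diagonal entries $x_0,x_1,\dots,x_N,z_1,\dots,z_N$. The entry $x_0$ will be held away from zero to cover the excess. For $i\ge1$, the entry $x_i$ will follow $y_i$, and $z_i$ will act as a switch that erases $x_i$ from $M$.

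Let $\eta\in(0,\frac1{16}]$ be small, depending on the plan. In particular, let it be less than half the length of each interval in the plan. Choose $\iota>0$ so small that $b:=4\Lambda_0\iota$ satisfies $2b\le\eta$ and $2N\Gamma(\eta)b^2\le1$. Put $\varepsilon=\iota/T$.

\emph{The map.} For $1\le i\le N$, let $X^{(i)}$ be the row of $X$ that contains $x_i$. Define the corresponding row of $E(X)$ to be
\[
(1-\varepsilon)\chi_iX^{(i)},\qquad
\chi_i=\min\bigl\{1,\;|z_i|/\iota,\;(T+1-\|X^{(i)}\|)_+\bigr\},
\]
and let the other rows be zero. Then $E$ is Lipschitz, and we take $M$ from Lemma~\ref{lem:build}. We have $M(X)=DX$, where $D$ is diagonal with entries in $[\varepsilon\Lambda,\Lambda]$. Thus~\eqref{eq:regular} holds, because
\[
\langle\ortho(DX),X\rangle=\Tr\bigl(D^{-1}(DXX^TD)^{1/2}\bigr)\ge\|DX\|_F/\Lambda\ge\varepsilon\|X\|_F .
\]
Any diagonal entry larger than $T+1$ in absolute value is multiplied by $\Lambda\ge\frac12$, so Lemma~\ref{lem:steer} applies.

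\emph{The noise.} Use period $4T$. Give $x_0$ the constant amplitude $B=2\Lambda_0\sqrt{K+1}/\delta$ and parameter $\frac1{16}$. Give $x_i$ and $z_i$ parameter $\eta$. Let both have amplitude $b$ on $(u,v-\eta)$ for each component $(u,v)$ of $U_i$, and amplitude zero on the rest of the period. Unused entries receive no noise. Then $(1-\beta)\sigma^2\le\Gamma(\frac1{16})B^2+1\le C(K+1)$.

\emph{The motion.} Fix a limit path. The following facts come from~\eqref{eq:steer} and $(\ast)$, whatever the value of~$\theta$.
\begin{itemize}
\item The entry $x_0$ rises whenever $x_0<B/(2\Lambda_0)$. Hence $x_0\ge\sqrt{K+1}/\delta\ge1$ at all times.
\item We have $0\le z_i\le2b$. While its amplitude is on, $z_i$ rises at speed at least $\frac12$ whenever $z_i<2\iota$. While it is off, $z_i$ falls to zero at unit speed. Hence $z_i\ge\iota$ on each interval $(u+\eta,v-\eta)$, and $z_i=0$ on $[0,T]\setminus U_i$.
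\item We have $x_i\ge0$ for $i\ge1$. This entry gains at most $T$ during $[0,T]$, and falls toward zero at unit speed during $[T,4T]$. By boundedness, $x_i(0)=0$. Hence $x_i\le T$ on $[0,T]$.
\end{itemize}
At time $0$ we have $\|E(X)\|_F=0<\delta\|X\|_F$. Let $[0,T']\subset[0,T]$ be the longest initial interval on which $\theta=1$. Within it, on each $(u+\eta,v-\eta)$ we have $\chi_i=1$ and $M_i(x)=\Lambda\varepsilon x_i\le\Lambda_0\iota<b/2$. So $\dot x_i\in[1-2\eta,1]$ there. Outside $U_i$, the entry $x_i$ obeys the same rule as $y_i$. The remaining times have measure $O(\eta)$. Therefore $|x_i-y_i|=O(\eta)$ on $[0,T']$, with a constant that depends only on the plan. By~\eqref{eq:excess}, for small $\eta$,
\[
\|E(X)\|_F^2-\delta^2\|X\|_F^2\le K+O(\eta)-\delta^2x_0^2\le-1+O(\eta)<0\quad\text{on }[0,T'].
\]
Continuity now forces $T'=T$. For small $\eta$, the norm of the limit path at any $\tau\in[0,T]$ is thus at least $\max\{1,\|y(\tau)\|-1\}\ge\frac13(1+\|y(\tau)\|)$.
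\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
Let $N=\lfloor(m-1)/2\rfloor$. If $N=0$, use the empty plan. Otherwise let $h$ attain the maximum in~\eqref{eq:phi}, and put $\ell_i=i^{-1/p}$. With $T=2$ and $u=2-\tau$, consider the plan with motion
\[
y_i(\tau)=\ell_i\,\Delta_h(u/\ell_i).
\]
Coordinate $i$ rises when $h<u/\ell_i<1+h$. Put $\psi(v)=\Delta_h(v)^2(\mathbf 1\{v>h\}-\delta^2)$. For $u>0$, the left side of~\eqref{eq:excess} equals
\[
\sum_{i=1}^NF(i),\qquad F(z):=z^{-2/p}\psi(uz^{1/p}).
\]
The equation $\Phi(p)=1-\delta^2$ says that $\int_0^\infty v^{p-3}\psi(v)\,dv=0$. Since $\psi\le0$ up to $h$ and $\psi\ge0$ afterwards,
\[
\int_0^NF(z)\,dz=p\,u^{2-p}\int_0^{uN^{1/p}}v^{p-3}\psi(v)\,dv\le0 .
\]
We have $|\psi|\le1$, and $\psi$ has total variation at most $2$. So $F$ has total variation at most $3$ on $[1,N]$, and
\[
\sum_{i=1}^NF(i)\le F(1)+3+\int_1^NF\le4+\int_0^1|F|\le4+\frac p{p-2}.
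\]
The excess is therefore bounded independently of $N$. At $u=h\ell_N$, every $i\in[N/2,N]$ has $u/\ell_i\in[h/2,h]$, and so $y_i\ge\ell_N/2$. Thus $\max_\tau\|y(\tau)\|^2\ge N^{1-2/p}/8$, and Lemma~\ref{lem:realize} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(c)]
Now $\delta^2>\frac12$. Fix $f\in(\frac12,\delta^2)$ and $N$ with $fN+1<\delta^2N$, and let $m_0=2N+1$. Let all coordinates rise on $(0,1)$. On $(1,T)$, let coordinate $i$ rise when the fractional part of $\tau+i/N$ lies in $(0,f)$. Then $y_i(\tau)=(2f-1)\tau+O(1)$, and after time $1$ at most $fN+1$ coordinates rise at once. The left side of~\eqref{eq:excess} is at most
\[
-(\delta^2N-fN-1)(2f-1)^2\tau^2+O(1+\tau).
\]
This is bounded above independently of $T$, while $\|y(T)\|\to\infty$. Apply Lemma~\ref{lem:realize} with $T$ large.
\end{proof}

\begin{remark}[Weight decay]\label{rem:wd}
These lower bounds persist for sufficiently small $\lambda>0$, depending on the instance. In that case~\eqref{eq:aim} holds globally. Indeed, Lemma~\ref{lem:steer} then holds with $\dot x_j+\lambda x_j$ in place of $\dot x_j$. The new term points toward zero, so the coordinates of a limit path keep their bounds: $1$ in part~(a), and $2B$, $2b$ and $T$ in Lemma~\ref{lem:realize}. For small $\lambda$ every speed thus changes by at most $\min_j\eta_j$, which affects only the constants.
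\end{remark}

\section{Divergence at and above the threshold}\label{sec:div}

By Theorem~\ref{th:upper}(a), the conceptual method, in which $\hM_t=M(X_t)$, converges whenever $\kappa<\sqrt2$. No larger threshold is valid in all dimensions.

\begin{theorem}[Divergence of the conceptual method]\label{th:div}
Let $\kappa>\sqrt2$ and let $m$ be sufficiently large, depending on $\kappa$. There is a Lipschitz map satisfying Assumption~\ref{as:rm} with $L/\mu=\kappa$ that has the following property. For all step sizes satisfying~\eqref{eq:steps}, there is an $X_0$ from which the iterates of~\eqref{eq:muon} with $\hM_t=M(X_t)$ satisfy $\|X_t\|_F\ge\tau_t\to\infty$.
\end{theorem}

\begin{proof}
Number the rows $0,\dots,N$, where $N=m-1$. Fix $f\in(\frac12,\delta^2)$ and a small $\varepsilon>0$. Let $\chi:\R\to[0,1+\varepsilon]$ be Lipschitz with period $1$. Within one period, let $\chi>1$ on an open interval of length $f$, let $\chi<1$ outside its closure, and let $\chi=0$ outside an interval of length $f+\varepsilon$. The function $g=\sign(\chi-1)$ has mean $\bar g=2f-1\in(0,1)$. Put $\omega=8/(\varepsilon\bar g)$.

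Define $E(X)$ by multiplying row $0$ of $X$ by $1+\varepsilon$, and row $i\ge1$ by $\chi(\omega\log\|X\|_2+i/N)$. With $E(0)=0$ this map is Lipschitz, since every row has norm at most $\|X\|_2$. Take $M$ from Lemma~\ref{lem:build}.

Consider the cone of diagonal matrices with $x_0>0$ and $|x_i-\bar gx_0|\le\varepsilon\bar gx_0$ for all $i\ge1$. For small $\varepsilon$, on this cone $\|X\|_2=x_0$ and
\[
\frac{\|E(X)\|_F^2}{\|X\|_F^2}\le(1+\varepsilon)^2\,
\frac{1+((f+\varepsilon)N+1)(1+\varepsilon)^2\bar g^2}{N(1-\varepsilon)^2\bar g^2}.
\]
The right side tends to $f$ as $\varepsilon\to0$ and $N\to\infty$. We may therefore assume that $\theta=1$ on the cone. A step from the cone then adds $\alpha_t$ to $x_0$ and adds $\alpha_t\,g(\omega\log x_0+i/N)$ to $x_i$.

Let $\bar\alpha=\sup_t\alpha_t$ and $R=\bar\alpha\omega^2$. Start from $x_0=R$ and $x_i=\bar gR$, and suppose that $X_0,\dots,X_{t-1}$ lie in the cone. At step $t$ we then have $x_0=R+\tau_t$, and $x_i-\bar gx_0$ is a Riemann sum, with mesh at most $\bar\alpha$, for
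\[
\int_R^{x_0}\bigl(g(\omega\log v+i/N)-\bar g\bigr)\,dv .
\]
The function $g-\bar g$ has a periodic primitive bounded by $2$. Integration by parts therefore bounds the integral by $4x_0/\omega$ in absolute value. The integrand has at most $2(\omega\log(x_0/R)+1)\le2\omega x_0/R$ jumps, and each contributes at most $2\bar\alpha$ to the error of the Riemann sum. Hence
\[
|x_i-\bar gx_0|\le\frac{4x_0}\omega+\frac{4\bar\alpha\omega x_0}R=\varepsilon\bar gx_0 .
\]
By induction all iterates lie in the cone, and $\|X_t\|_F\ge R+\tau_t$.
\end{proof}

The boundary value $\kappa=\sqrt2$ and small dimensions are covered by a simpler example. It uses a discontinuous map and a biased estimator, both of which Theorem~\ref{th:upper} allows.

\begin{example}[The case $\kappa=\sqrt2$]\label{ex:boundary}
Let $m\ge2$. For $X=\diag(x_1,x_2,0,\dots,0)$ with $x_1,x_2>0$, obtain $M(X)$ by replacing the smaller entry by $0$ and the larger by $\sqrt2\|X\|_F$, breaking ties arbitrarily. Elsewhere let $M(X)=X$. Assumption~\ref{as:rm} holds with $\mu=1$ and any $L\ge\sqrt2$. With $P=\diag(1,1,0,\dots,0)$, take
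\[
X_0=3P,\qquad \alpha_t=\frac1{t+1},\qquad \hM_t=\mathbf 1\{t\text{ is not prime}\}\,M(X_t)-\alpha_tP .
\]
At prime steps both entries rise. At other steps the smaller rises and the larger falls. So $|x_1-x_2|\le2$, while
\[
x_1+x_2=6+2\sum_{j<t,\ j\text{ prime}}\alpha_j\sim2\log\log t .
\]
The error $e_t$ is $O(\log\log t)$ at primes and $O(\alpha_t)$ otherwise. A time window of fixed length that starts at step $t$ contains $O(t/\log t)$ primes. They contribute $O((\log\log t)^2/\log t)$ to the integral of $e^2$. Thus Assumption~\ref{as:err} holds with $\nu=0$, and yet $\|X_t\|_F\to\infty$.
\end{example}

\section{Conclusion and discussion}\label{sec:concl}

We determined the worst-case radius of ideal Muon under the Robbins--Monro conditions, up to factors that depend only on $\kappa$. Below $\kappa=\sqrt2$ the radius is linear in the estimation error, involves no singular values, and is dimension-free in the Schatten $3$-norm. Its growth in the Frobenius norm comes from excursions on many time scales that are made to overlap.

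The closest work is \cite{JX}. From it we take the matrix-equation setting and the goal of bounding the radius through bias and variance. Its Appendix~B gives a scalar example in which a persistent bias prevents exact convergence. Do, Dereich and Jentzen \cite{DDJ} prove error bounds in terms of the batch size for Muon with Newton--Schulz steps, and non-convergence on a scalar quadratic with skewed noise. These results do not identify the dependence on the dimension.

For gradient fields, the usual analyses \cite{Pethick,Shen} use the loss as a Lyapunov function. They pay for the estimation error in the nuclear norm, which can be $\sqrt m\,\nu$. Tao et al.\ \cite{Tao} prove matching complexity bounds for nuclear-norm stationarity. Our criterion is the distance to the root, and $M$ need not be a gradient. The noiseless counterexamples of \cite{Parshakova} and \cite{Gonon} rely on a nonsmooth loss and on constant step sizes, respectively. In Theorem~\ref{th:div} the map is Lipschitz and the step sizes vanish.

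The results have the following limits.
\begin{itemize}
\item For $\kappa>1$, our examples are not constructed as gradients, and their Lipschitz constants can be much larger than $L$. The constant $\varepsilon$ in~\eqref{eq:regular} depends on the instance. Theorem~\ref{th:upper} applies to smooth strongly convex losses with condition number below $\sqrt2$, but for $\kappa>1$ we do not claim that it is sharp on that class.
\item The noise in Theorem~\ref{th:lower} is independent but not identically distributed. Its amplitude is periodic in the accumulated step size. Stationary noise may allow a smaller radius.
\item We treat exact orthogonalization. The upper bounds are proved without weight decay, and the lower bounds allow only small weight decay. We have not determined the sharp radius for a general $\lambda$ or for finitely many Newton--Schulz steps.
\end{itemize}

\appendix

\section{Error level of practical estimators}\label{app:err}

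\begin{proof}[Proof of Lemma~\ref{lem:err}]
Suppose a nonnegative sequence is at most $\nu^2+o(1)+d_t$, where $\sum_t\alpha_td_t$ converges. Then its averages over late time windows of fixed length have limit superior at most $\nu^2$. In case~(a), apply this to $e_t^2$ with $d_t=e_t^2-\E_t[e_t^2]$. The series converges almost surely because it is a martingale bounded in $L^2$.

In case~(b), let $N_t=\beta N_{t-1}+(1-\beta)\xi_t$ with $N_{-1}=0$. The remainder $R_t=\hM_t-M(X_t)-N_t$ satisfies $R_t=\beta R_{t-1}+\beta(M(X_{t-1})-M(X_t))$. Since $M$ is Lipschitz and $\|X_t-X_{t-1}\|_F\to0$,
\begin{equation}\label{eq:lag}
\hM_t-M(X_t)=N_t+o(1).
\end{equation}
Let $d_t=\|N_t\|_F^2-\E_t\|N_t\|_F^2$, with $d_t=0$ for $t<0$. These martingale differences are bounded in $L^2$. Unrolling $\|N_t\|_F^2\le\beta^2\|N_{t-1}\|_F^2+(1-\beta)^2\sigma^2+d_t$ gives
\[
\|N_t\|_F^2\le\nu^2+\sum_{k\ge0}\beta^{2k}d_{t-k}.
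\]
By Doob's inequality, $\sup_{t_1}|\sum_{t=t_0}^{t_1}\alpha_td_{t-k}|$ has $L^2$ norm $O((\sum_{t\ge t_0}\alpha_t^2)^{1/2})$, uniformly in $k$. Summing over $k$ with weights $\beta^{2k}$ shows that $\sum_t\alpha_t\sum_k\beta^{2k}d_{t-k}$ is almost surely Cauchy. The first observation therefore applies to $\|N_t\|_F^2$, and~\eqref{eq:lag} transfers the conclusion to $e_t^2$.
\end{proof}

\section{The weighted inequality for Lipschitz paths}\label{app:tent}

\begin{proof}[Proof of Lemma~\ref{lem:tent}]
Put $a=3-p\in[0,1)$ and
\[
A=\int_0^hu^{-a}\Delta_h(u)^2\,du,\qquad B=\int_h^\infty u^{-a}\Delta_h(u)^2\,du>0,
\]
so that $\Phi=\max_hA/(A+B)$. Both integrals are continuous in $(a,h)$, so $\Phi$ is continuous. Every maximizer has $h>0$. For such $h$, the quantity $h^aA$ increases strictly with $a$ and $h^aB$ decreases. Hence $\Phi$ decreases strictly with $p$. At $a=0$ we have $A\le B$, with equality at $h=1$. As $a\uparrow1$ with $h=\frac12$, we have $A\to\infty$ while $B$ stays bounded. This proves the claims about $\Phi$.

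Now let $a\in(0,1)$. For a compactly supported $1$-Lipschitz function $y\ge0$ on $[0,\infty)$, write
\[
\mathcal J(y)=\int_0^\infty u^{-a}y^2(y'-c_p)\,du .
\]
It suffices to show that $\mathcal J(y)\le0$. Indeed, a function on $[0,T]$ can be continued with slope $-1$ until it reaches zero. Since $T\ge1$, the added part of the integral is at least $-\frac23y(T)^3$.

For tents we have $\mathcal J(\Delta_h)=2\bigl(A-\Phi(p)(A+B)\bigr)\le0$. The same holds for their dilations $\ell\Delta_h(\cdot/\ell)$. We show that every $y$ is dominated by such a dilation.

Let $y_0=y(0)$, and let $y$ vanish on $[T',\infty)$, where $T'>y_0$. The function $z(u)=u+y(u)$ is nondecreasing and runs from $y_0$ to $T'$ on $[0,T']$. For $0\le u\le z$ define
\[
D(u,z)=-(1+c_p)\int_u^zv^{-a}(z-v)^2\,dv .
\]
Differentiation gives $u^{-a}y^2(y'-c_p)+\frac d{du}D(u,z(u))=z'(u)\Psi(u,z(u))$ almost everywhere, where
\[
\Psi(u,z)=u^{-a}(z-u)^2\Bigl[1-2(1+c_p)\int_0^1(1-v)\bigl(1+v(z/u-1)\bigr)^{-a}dv\Bigr].
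\]
Since $D(T',T')=0$, we obtain
\begin{equation}\label{eq:identity}
\mathcal J(y)=D(0,y_0)+\int_0^{T'}\Psi(u,z(u))\,z'(u)\,du .
\end{equation}
The bracket in $\Psi$ increases with $z/u$. For fixed $z$, the factor in front of it decreases with $u$. So the positive part $\Psi_+(u,z)$ is nonincreasing in $u$. The Lipschitz condition gives $u\ge(z(u)-y_0)/2$, and therefore
\begin{equation}\label{eq:compare}
\mathcal J(y)\le D(0,y_0)+\int_{y_0}^{T'}\Psi_+\Bigl(\frac{z-y_0}2,\,z\Bigr)dz .
\end{equation}
The ratio $2z/(z-y_0)$ is nonincreasing in $z$. Hence there is $z_1\in[y_0,T']$ such that the last integrand is positive on $(y_0,z_1)$ and zero on $(z_1,T')$. Let
\[
y^*(u)=\min\{y_0+u,\;(z_1-u)_+\}.
\]
By~\eqref{eq:identity}, $\mathcal J(y^*)$ equals the right side of~\eqref{eq:compare}. The function $y^*$ is either zero or a dilation of $\Delta_h$ with $h=(z_1-y_0)/(z_1+y_0)\in[0,1]$. Thus $\mathcal J(y)\le\mathcal J(y^*)\le0$.
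\end{proof}

\begin{thebibliography}{99}

\bibitem{RM} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22(3):400--407, 1951.

\bibitem{Sakrison} D.~J. Sakrison. Stochastic approximation: A recursive method for solving regression problems. \emph{Advances in Communication Systems}, 2:51--106, 1966.

\bibitem{Muon} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

\bibitem{JX} T.~Jiang and L.~Xiao. Second-moment stochastic approximation methods. arXiv:2609.36600, 2026.

\bibitem{Guille} C.~Guille-Escuret et al. Gradient descent is optimal under lower restricted secant inequality and upper error bound. In \emph{NeurIPS}, 2022.

\bibitem{ChenSun} C.~Chen and J.-G. Sun. Perturbation bounds for the polar factors. \emph{Journal of Computational Mathematics}, 7(4), 1989.

\bibitem{Li} R.-C. Li. New perturbation bounds for the unitary polar factor. \emph{SIAM Journal on Matrix Analysis and Applications}, 16(1):327--332, 1995.

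\bibitem{BHS} M.~Bena\"im, J.~Hofbauer, and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM Journal on Control and Optimization}, 44(1):328--348, 2005.

\bibitem{ASGO} K.~An et al. ASGO: Adaptive structured gradient optimization. arXiv:2503.20762, 2025.

\bibitem{Reddi} S.~J. Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. In \emph{ICLR}, 2018.

\bibitem{Karimireddy} S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In \emph{ICML}, 2019.

\bibitem{DDJ} T.~Do, S.~Dereich, and A.~Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton-Schulz polynomial from implementations. arXiv:2608.04607, 2026.

\bibitem{Pethick} T.~Pethick et al. Training deep learning models with norm-constrained LMOs. In \emph{ICML}, 2025.

\bibitem{Shen} W.~Shen et al. On the convergence analysis of Muon. arXiv:2505.23737, 2025.

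\bibitem{Tao} H.~Tao, D.~Yu, D.~Zou, and L.~Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

\bibitem{Parshakova} T.~Parshakova, A.~Khaled, M.~Crawshaw, G.~Garrigos, and R.~M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

\bibitem{Gonon} A.~Gonon, A.-A. Mu\c{s}at, and N.~Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

\end{thebibliography}
\end{document}
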